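# Near-Optimal On-line Routing without Admission Control in Energy-constrained Ad-hoc Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** The logarithmic competitive ratio known for capacity maximization in energy-constrained networks depends on refusing messages that the network could carry. We show that in networks with two-way links, refusals are unnecessary if nodes may discard their remaining energy between messages. We give a polynomial-time randomized algorithm that delivers every message for which a path with enough energy exists. If messages are short relative to the batteries and are chosen independently of the algorithm's random choices, its competitive ratio is $O(\rho\log n\log\log n)$. Here $n$ is the number of nodes and $\rho$ is the largest ratio between two transmission energies of one node. For fixed-power radios ($\rho=1$), this is within a factor $O(\log\log n)$ of the best ratio possible even with admission control. Route selection uses no residual energy values, only the set of surviving nodes. A deterministic algorithm achieves $O(\rho\log^2 n\log\log n)$. We also show that the hypotheses are needed. Without admission control, the worst-case ratio is linear in $n$ if no energy is discarded, polynomial in $n$ if links can be one-way, and at least linear in $\rho$. If receivers pay a constant fraction of the transmission energy and links can be switched off individually, the dependence on the range of energies becomes polylogarithmic.

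## I. INTRODUCTION

The nodes of an ad-hoc network spend battery energy on every message they forward, so each routing decision limits what can be carried later. Kar, Kodialam, Lakshman and Tassiulas [1] studied how to maximize the *network capacity*, which is the total amount of data delivered, when future traffic is unknown. Their algorithm CMAX has a logarithmic competitive ratio.

That guarantee relies on admission control: CMAX drops a message whose best route is expensive, even if the route is usable. The authors of [1] regard this as undesirable in practice, and they disable it in most of their simulations. They suggest that little is lost when traffic is random or is generated without knowledge of the routing policy. The algorithm they analyze is therefore different from the one they recommend. This paper asks whether an algorithm that never refuses a deliverable message can have a comparable guarantee.

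A line of $n$ nodes seems to rule this out. End-to-end messages arrive first and drain the batteries. They are followed by one-hop messages, of which $n-1$ times as many could have been carried. However, this argument assumes that energy is spent only on deliveries. If the middle node throws its energy away early, the end-to-end messages stop being deliverable and the other batteries are saved. We call this action *retiring* the node. It is permanent, it is taken before the next message is seen, and to the rest of the network it looks like an ordinary battery failure.

We show that retirement can replace admission control on every network with two-way links. After each delivery, our algorithm retires, with a small probability, a set of nodes that separates the source from the destination. The route and the separator are chosen so that the expected load on each node is paid for by the expected shrinking of its connected component. A component can halve only $\log n$ times, and this keeps the loads small. For short messages and fixed-power radios, the ratio is $O(\log n\log\log n)$ against an oblivious adversary. We know of no earlier polylogarithmic guarantee without admission control on general topologies.

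Section II reviews earlier work and Section III defines the problem. Section IV presents the algorithms and their guarantees. Section V treats implementation, Section VI gives lower bounds, and Section VII concludes. The proofs are in the appendices.

## II. RELATED WORK

Awerbuch, Azar and Plotkin [2] obtained a logarithmic throughput ratio for wired networks, using exponential link weights and a rejection threshold. They also proved a logarithmic lower bound. The analysis in [1] carries their method over to node batteries. On-line routing for network lifetime is studied in [3]. Putting nodes to sleep is a familiar way to save idle energy [4], but there the aim is to preserve connectivity. We switch nodes off in order to reduce it.

Räcke and Rosén [5] obtain a polylogarithmic throughput ratio in link-capacitated networks without global load information. Their algorithms still reject calls, based on the loads along one path. With node capacities, oblivious routing can lose a factor $\Omega(\sqrt n)$ in congestion even in undirected graphs [6]. Our routes are not oblivious, since they respond to retirements.

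Alon et al. [7] give an $O(\log^3 n\log\log n)$-competitive algorithm for separating terminal pairs on-line by deleting edges. Their benchmark is the cheapest cut. We must instead compare the deleted capacity with the traffic that our own algorithm delivers within the battery limits. The dynamic low-diameter decompositions of [8] assume that length changes are independent of the algorithm's random choices, which is not the case for energy consumption.

Several of our tools are borrowed. Lemma 5 is a form of region growing [9], and its $\log\log$ factor comes from the argument of Seymour [10], developed further in [11]. Using duality to turn a statement about all length functions into a distribution follows [12], [13]. The proof of Theorem 2 uses the potential calculation of [1], [2]. The construction in Appendix III adapts ideas from the directed flow-cut gap of Chuzhoy and Khanna [14], and uses directions in convex position as in [15].

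## III. THE ON-LINE ROUTING PROBLEM WITHOUT ADMISSION CONTROL

### A. System Model

We use the model of [1]. The network is a graph $G=(N,A)$ with $n$ nodes, none of them isolated, and node $i$ starts with energy $E_i$. Message $t$ has a source $s_t$, a destination $d_t\ne s_t$ and a length $l_t$. On arrival it is either routed on one path or lost. Sending it over link $(i,j)$ costs node $i$ the energy $l_te_{ij}>0$. Reception is free.

Unless stated otherwise, links are *two-way*: $(i,j)\in A$ implies $(j,i)\in A$, although the two energies may differ. Define

$$c_i=\frac{E_i}{\max_j e_{ij}},\qquad \rho=\max_i\frac{\max_j e_{ij}}{\min_j e_{ij}},\qquad c(S)=\sum_{i\in S}c_i .$$

We call $c_i$ the capacity of node $i$. Our $\rho$ is at most the network-wide ratio $e_{\max}/e_{\min}$ used in [1]. It equals 1 when each node has its own fixed transmission power.

The *load* of a node is the total length of the messages it has transmitted. The initial energy of node $i$ always suffices for load $c_i$, and never for load above $\rho c_i$.

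Let $U$ be a set of nodes, known in advance, that contains every possible source and every neighbor of a possible destination. Let $k=|U|\ge2$. One can always take $U=N$.

### B. Routing Objectives

An algorithm is *non-refusing* if it delivers a message whenever there is a path on which every transmitter has enough energy. Between messages it may retire nodes, which sets their energy to zero. A node could do this itself by making dummy transmissions. Like an exhausted node in [1], a retired node can still receive. Nodes that are not retired are *live*.

Let $L$ be the total length delivered by the algorithm. Let $L_{opt}$ be the largest total deliverable by an off-line algorithm, which *is* allowed to refuse messages. An algorithm has competitive ratio $r$ if $L_{opt}\le r\,\mathbb E[L]$ for every message sequence fixed in advance.

We write $\log$ for $\log_2$, and $H_m=1+\frac12+\dots+\frac1m$ with $H_0=0$.

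## IV. CAPACITY-COMPETITIVE NON-REFUSING ALGORITHMS

### A. The Algorithm

A *component* is a connected component of the subgraph induced by the live nodes. A live node $v$ in component $C$ has potential $\phi(v)=H_{|U\cap C|}$, and a retired node has potential zero. Let $g_v(S)\ge 0$ be the amount by which $\phi(v)$ would fall if the set $S$ were retired now.

Let $X$ and $Y$ be subsets of $U$ that both meet a component $C$. An *$X$–$Y$ path* is a simple path in $C$ that starts in $X$ and ends at its first node in $Y$. It may consist of one node. A *cut* is a subset of $C$ that meets every such path. Cuts are nonempty and may include nodes of $X$ and $Y$. Put

$$\Gamma=\lceil 4+4\ln\log k\rceil,\qquad \theta=32\,\Gamma H_k .$$

A distribution on pairs $(P,S)$, where $P$ is an $X$–$Y$ path and $S$ is a cut, is *balanced* if

$$\frac{\Pr[v\in P]}{c_v}\le\Gamma\;\mathbb E\!\left[\frac{g_v(S)}{c(S)}\right]\qquad\text{for all }v\in C. \tag{1}$$

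Lemma 6 shows that a balanced distribution always exists and can be computed in polynomial time.

**Algorithm RCUT**

- *Step 1.* For message $t$, let $X=\{s_t\}$ and let $Y$ be the set of neighbors of $d_t$. If no component meets both sets, the message cannot be delivered. Otherwise, continue.
- *Step 2.* Draw $(P,S)$ from a balanced distribution. Send the message along $P$ and then to $d_t$.
- *Step 3.* With probability $\theta l_t/c(S)$, retire all nodes of $S$.
- *Step 4.* Every node $i$ whose load has reached $c_i/2$ retires.

### B. Competitive Bound

**Theorem 1:** *Suppose that links are two-way and that every message satisfies*

$$l_t\le \frac{\min_i c_i}{b},\qquad\text{where } b=\max\{\theta,\,4\ln(4n)\}. \tag{2}$$

*Then RCUT is non-refusing and takes polynomial time per message. For every message sequence fixed in advance,*

$$L_{opt}\le(2+2\rho\theta)\,\mathbb E[L].$$

The proof is in Appendix I. The ratio is $O(\rho\log k\log\log k)$, so it does not depend on the number of nodes outside $U$. Condition (2) asks that each battery suffice for $O(\log n\log\log n)$ transmissions. This exceeds the corresponding requirement in [1] by at most a factor $O(\log\log n)$.

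### C. A Deterministic Algorithm

At the cost of one more logarithm, we can also handle an adversary who observes the algorithm. Take $U=N$ and $\lambda=2(n+1)$. Let $\alpha_i$ be the load of node $i$ divided by $c_i$, and give the node the length $y_i=(\lambda^{\alpha_i}-1)/n$. The length of a path includes both of its ends.

**Algorithm DCUT**

- *Step 1.* With $X$ and $Y$ as in RCUT, send the message along a shortest $X$–$Y$ path if one exists.
- *Step 2.* While some component contains nodes $u,v$ (possibly equal) at distance greater than 1 within it, retire the cut that Lemma 5 gives for the sets $\{u\}$ and $\{v\}$.

**Theorem 2:** *Suppose that links are two-way and that $l_t\le\min_i c_i/\log\lambda$ for all $t$. Then DCUT is non-refusing, and on every message sequence*

$$L_{opt}\le(1+2\rho\,\Gamma H_n\log\lambda)\,L .$$

The proof is in Appendix II.

## V. IMPLEMENTATION ISSUES

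### A. Energy Information

Steps 1–3 of RCUT depend only on the initial network, the current message and the set of live nodes. In Step 4 a node consults only its own load. The only state change that a node has to report is therefore its retirement, which happens at most once. As in the competitive analysis of [1], we do not charge for distributing state information or control decisions.

### B. Postponing Retirement

Early retirements may hasten the first message loss. To postpone them, run any deterministic policy on half of each battery. At the first message that this policy cannot deliver, switch to RCUT on the other half.

The remaining sequence is still fixed in advance, and the off-line loads are at most $2\rho$ times the halved capacities. If (2) holds for the halved capacities, the proof of Theorem 1 gives the ratio $2+4\rho\theta$ on the remaining sequence. All earlier messages were delivered, so the same ratio holds overall.

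### C. Energy Spent by Receivers

The factor $\rho$ arises because a hop charges only one of its ends. Suppose instead that $e_{ij}=e_{ji}$ and that a hop also costs its receiver $\beta l_te_{ij}$, where $0<\beta\le1$. This models acknowledgments sent at the same power as the data. Let $M=1+\lfloor\log(e_{\max}/e_{\min})\rfloor$, and let $\theta'$ and $b'$ be $\theta$ and $b$ with both $n$ and $k$ replaced by $nM$.

**Corollary 3:** *In this model, suppose that $l_t\le\min_iE_i/(4Mb'e_{\max})$ for all $t$. There is a randomized algorithm that permanently switches off links between messages, delivers every message whose endpoints are still connected, and has competitive ratio*

$$2+\frac{8M\theta'}{\beta}=O\!\left(\frac M\beta\log(nM)\log\log(nM)\right).$$

The proof is in Appendix II.

## VI. LIMITS ON PERFORMANCE

Two of our lower bounds hold for a wider class of algorithms. A *power-limiting* algorithm sets a limit for each node before seeing each message, and this disables the node's outgoing links of higher energy. Limits may be raised as well as lowered. The message must be delivered if there is a path of enabled links with enough energy. Retirement is the special case of a permanent limit of zero.

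**Theorem 4:** *Let $B$ be any positive integer. The following hold for randomized algorithms, with unit-length messages and with every battery sufficient for at least $B$ transmissions.*

*(a) On a line of $n$ nodes with $\rho=1$, a non-refusing algorithm that never discards energy has ratio at least $n-1$.*

*(b) On a line of $2^J+1$ nodes with $\rho=1$, every algorithm has ratio at least $(J+1)/2$, even with admission control.*

*(c) For each integer $h\ge2$ there is a network with $O(h^{25})$ nodes, two-way links, $e_{ij}=e_{ji}$ and $\rho=e_{\max}/e_{\min}=h$, on which every power-limiting algorithm has ratio at least $h/8$.*

*(d) There are networks with one-way links and $\rho=1$ on which every power-limiting algorithm has ratio $\Omega(n^{1/25})$.*

*Parts (c) and (d) hold even when the messages are drawn independently from one known distribution.*

The proof is in Appendix III. Part (a) is the standard example from the introduction, and part (b) is the argument of [2]. Both are included for completeness.

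By (b), Theorem 1 is within $O(\log\log n)$ of optimal for bounded $\rho$. On the networks in (c) and (d), CMAX with admission control has ratio $O(\log n)$ once $B$ is large. Admission control is thus worth a polynomial factor on these networks, even for random traffic.

## VII. CONCLUDING REMARKS

In fixed-power networks with two-way links and short messages, an algorithm can give up both admission control and knowledge of other nodes' residual energies. Its worst-case ratio grows by only a factor $O(\log\log n)$, provided that it is willing to discard energy. With one-way links, or with widely varying energies paid by the transmitter alone, no comparable result holds on general topologies.

We do not know whether the $\log\log n$ factor is needed. Our lower bounds establish the factors $\rho$ and $\log n$ separately, and do not establish their product. The networks in Theorem 4(c) are not geometric, so a better dependence on $\rho$ may be possible when energies are powers of distances in the plane. We have not optimized the constants or evaluated the algorithms experimentally.

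## APPENDIX I: PROOF OF THEOREM 1

The proof has three steps. We find a good cut for any given node lengths, deduce that balanced distributions exist, and then bound the chance that an off-line route is destroyed. We allow arbitrary sets $X,Y\subseteq U$, as this is needed for Corollary 3.

**Lemma 5:** *Let $X$ and $Y$ both meet the component $C$. Let $y_v\ge0$ be node lengths on $C$, and let $\Delta$ be the length of a shortest $X$–$Y$ path. One can find in polynomial time a cut $S$ with*

$$\Delta\,c(S)\le\Gamma\sum_{v\in C}c_vy_v\,g_v(S). \tag{3}$$

*Proof:* If $\Delta=0$, take $S=X\cap C$. Otherwise, let $\delta(v)$ be the length of a shortest path in $C$ from $X$ to $v$, and let $I_v=(\delta(v)-y_v,\ \delta(v)]$. For $0<r\le\Delta$, partition $C$ into

$$A_r=\{v:\delta(v)<r\},\qquad S_r=\{v:r\in I_v\},\qquad B_r=\{v:\delta(v)-y_v\ge r\}.$$

Adjacent nodes $u,v$ satisfy $\delta(v)-y_v\le\delta(u)$, so no link joins $A_r$ to $B_r$. Also $X\cap B_r=\emptyset$ and $Y\cap A_r=\emptyset$. Hence $S_r$ is a cut.

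Put $V=\sum_{v\in C} c_vy_v>0$ and

$$x(r)=\frac1V\int_0^r c(S_u)\,du=\frac1V\sum_{v\in C}c_v\,\big|I_v\cap(0,r]\big|\ \in[0,1].$$

Fix $r$ and write $x=x(r)$. Let $m$, $m_1$ and $m_2$ be the numbers of nodes of $U$ in $C$, $A_r$ and $B_r$. Then $m_1+m_2\le m$. Since $X,Y\subseteq U$, we also have $m_1,m_2\le m-1$.

If part of $I_v$ lies in $(0,r]$, then $v\in A_r\cup S_r$, and so $g_v(S_r)\ge H_m-H_{m_1}$. If part of $I_v$ lies above $r$, then $v\in B_r\cup S_r$, and so $g_v(S_r)\ge H_m-H_{m_2}$. Therefore

$$\frac1V\sum_v c_vy_vg_v(S_r)\ge x\,(H_m-H_{m_1})+(1-x)(H_m-H_{m_2}). \tag{4}$$

We claim that the right side is at least $\psi(x)/2$, where

$$\psi(x)=\max\left\{x\ln\frac1x+(1-x)\ln\frac1{1-x},\ \frac1k\right\}.$$

If $m=1$, the right side equals 1 and the claim holds. If $m\ge2$, put $m_i'=\max\{m_i,1\}$, so that $m_1'+m_2'\le m$. Since $\frac1j\ge\frac12\ln\frac j{j-1}$ for $j\ge2$, the right side of (4) is at least

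$$\frac12\left(x\ln\frac m{m_1'}+(1-x)\ln\frac m{m_2'}\right).$$

By Gibbs' inequality, the expression in parentheses is at least the entropy term in $\psi$. It is also at least $1/k$, because both logarithms are at least $\ln\frac m{m-1}\ge\frac1m$. This proves the claim.

By the symmetry of $\psi$,

$$\int_0^1\frac{dx}{\psi(x)}\le2\left(1+\int_{1/k}^{1/2}\frac{dx}{x\ln(1/x)}\right)=2+2\ln\log k\le\frac\Gamma2. \tag{5}$$

Suppose that every $S_r$ violates (3). Then, at all but finitely many $r$,

$$x'(r)=\frac{c(S_r)}V>\frac{\Gamma}{2\Delta}\,\psi(x(r)).$$

Dividing by $\psi(x(r))$ and integrating over $(0,\Delta]$ contradicts (5). Hence some $S_r$ satisfies (3). There are at most $2|C|$ distinct sets $S_r$, and each can be tested. ■

**Lemma 6:** *A balanced distribution exists. For rational capacities it can be computed in polynomial time.*

*Proof:* For each path $P$ and cut $S$, define a vector $w(P,S)$ by

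$$w_v(P,S)=\mathbf 1[v\in P]-\frac{\Gamma c_v\,g_v(S)}{c(S)},\qquad v\in C .$$

Given $y\ge0$, a shortest path and the cut of Lemma 5 satisfy $\langle y,w(P,S)\rangle\le0$. Hence the system

$$y\ge0,\qquad\langle y,w(P,S)\rangle\ge1\quad\text{for all }(P,S) \tag{6}$$

is infeasible. By Farkas' lemma, some convex combination of the vectors $w(P,S)$ is nonpositive in every coordinate. This is (1).

For the computation we use the ellipsoid method. Given a separation oracle, it decides feasibility of a system of rational inequalities, each of polynomial encoding length, in oracle-polynomial time [16, Ch. 6]. Lemma 5 is such an oracle for (6). The polynomially many inequalities that it returns, together with $y\ge0$, are already infeasible, because the same run is a valid run on that subsystem. A linear program over the corresponding pairs $(P,S)$ gives the distribution. ■

By (2), the probability in Step 3 is at most 1. When a message arrives, every live node $i$ has load below $c_i/2$, and $l_t\le c_i/2$. Thus every live node can transmit the message on any of its links, while no retired node can. It follows that RCUT respects the batteries and is non-refusing.

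Let $R_t$ be the set retired in Step 3 for message $t$ (possibly empty), and let $R=\bigcup_tR_t$. Write $\mathbb E_t$ for expectation conditioned on the history before message $t$. If the message is deliverable, then $\mathbb E_t[c(R_t)]=\theta l_t$. Otherwise $R_t=\emptyset$. Hence

$$\mathbb E[c(R)]=\theta\,\mathbb E[L]. \tag{7}$$

Let $\xi_t(v)$ be the load that message $t$ adds to $v$, divided by $c_v$. By (1), (2) and Step 3,

$$0\le\xi_t(v)\le\frac1b,\qquad \mathbb E_t[\xi_t(v)]\le\frac\Gamma\theta\,\mathbb E_t[g_v(R_t)], \tag{8}$$

where $g_v$ refers to the state before message $t$.

Equation (7) controls the damage done by Step 3. The next lemma controls Step 4. It uses the fact that all nodes of an intact route have the same potential.

**Lemma 7:** *For any fixed set $Q$ of nodes that is connected in $G$,*

$$\Pr[\text{all nodes of }Q\text{ are live at the end}]\ge\tfrac12-\Pr[Q\cap R\ne\emptyset].$$

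*Proof:* Let $\chi_t$ be the indicator that all of $Q$ is live before message $t$. Let $Z_t$ be the common potential of the nodes of $Q$ after message $t$ if they are all live then, and let $Z_t=0$ otherwise. The sequence $Z_t$ is nonnegative and nonincreasing, and $Z_0\le H_k$. For every $v\in Q$,

$$\chi_t\,g_v(R_t)\le Z_{t-1}-Z_t. \tag{9}$$

To see this, suppose that $\chi_t=1$. If all of $Q$ survives message $t$, the right side is the whole decrease of $\phi(v)$ in Steps 3 and 4. If not, the right side is the value of $\phi(v)$ before the message. Both are at least $g_v(R_t)$.

Define

$$W=\sum_t\mathbb E_t[Z_{t-1}-Z_t],\qquad D_v=\sum_t\chi_t\,\xi_t(v),\qquad \bar D_v=\sum_t\chi_t\,\mathbb E_t[\xi_t(v)].$$

Since $W\ge0$ and $\mathbb E[W]\le H_k$, we have $\Pr[W>4H_k]\le\frac14$. If $W\le4H_k$, then (8) and (9) give $\bar D_v\le\Gamma W/\theta\le\frac18$ for all $v\in Q$ at once.

For $0\le z\le1$ we have $\exp(z)\le1+2z$. Since $\chi_t$ is determined by the history,

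$$\mathbb E_t\big[\exp(b\chi_t\xi_t(v))\big]\le\exp\big(2b\chi_t\,\mathbb E_t[\xi_t(v)]\big).$$

Applying this for each $t$ in turn gives $\mathbb E[\exp(bD_v-2b\bar D_v)]\le1$. By Markov's inequality,

$$\Pr\left[D_v\ge\tfrac12\text{ and }\bar D_v\le\tfrac18\right]\le\exp(-b/4)\le\frac1{4n}.$$

A union bound shows that, with probability at least $\frac12$, every $v\in Q$ has $D_v<\frac12$. On this event, the first retirement in $Q$ cannot occur in Step 4. If also $Q\cap R=\emptyset$, then no node of $Q$ is ever retired. ■

To finish, fix an optimal off-line solution. For each message $t$ that it delivers, let $Q_t$ be the set of transmitters on its route. If all of $Q_t$ is live at the end, it was live when message $t$ arrived, and so RCUT delivered that message.

The off-line load of each node $v$ is at most $\rho c_v$. Summing over the messages delivered off-line, we have in every outcome

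$$\sum_t l_t\,\mathbf 1[Q_t\cap R\ne\emptyset]\le\rho\,c(R). \tag{10}$$

Lemma 7, (10) and (7) give

$$\mathbb E[L]\ge\tfrac12L_{opt}-\rho\,\mathbb E[c(R)]=\tfrac12L_{opt}-\rho\theta\,\mathbb E[L],$$

which proves Theorem 1. ■

## APPENDIX II: PROOFS OF THEOREM 2 AND COROLLARY 3

*Proof of Theorem 2:* Step 2 terminates because each cut is nonempty. Afterwards every live node has $y_v\le1$. This means $\lambda^{\alpha_v}\le\lambda/2$, that is, $\alpha_v\le1-1/\log\lambda$. Every live node can therefore transmit the next message, so DCUT is non-refusing.

Step 2 also ensures that the path $P$ used for a message has length at most 1. Since $2^z-1\le z$ on $[0,1]$, delivering message $t$ increases $\sum_vc_vy_v$ by

$$\sum_{v\in P}\frac{c_v\lambda^{\alpha_v}}n\left(\lambda^{l_t/c_v}-1\right)\le l_t\log\lambda\sum_{v\in P}\left(y_v+\frac1n\right)\le2l_t\log\lambda .$$

The final lengths $y^*$ of all nodes, live or retired, thus satisfy $\sum_vc_vy_v^*\le2L\log\lambda$.

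Each retired cut $S$ satisfies (3) with $\Delta>1$, and lengths never decrease. Hence $c(S)\le\Gamma\sum_vc_vy_v^*g_v(S)$. For a fixed $v$, the quantities $g_v(S)$ sum to at most $H_n$ over the whole run. The set $R$ of all retired nodes therefore has

$$c(R)\le2\,\Gamma H_nL\log\lambda.$$

If the optimum delivers a message that DCUT loses, then its route has a transmitter in $R$. By (10), $L_{opt}\le L+\rho\,c(R)$, and the theorem follows. ■

*Proof of Corollary 3:* Say that a link has class $q\in\{0,\dots,M-1\}$ if $2^qe_{\min}\le e_{ij}<2^{q+1}e_{\min}$. Replace node $i$ by a clique of $M$ *ports* $(i,q)$ with capacities

$$c_{(i,q)}=\frac{E_i}{M\,2^{q+2}e_{\min}} .$$

A link $\{i,j\}$ of class $q$ joins $(i,q)$ to $(j,q)$. Run RCUT on this graph, taking $U$ to be all ports, $X$ the ports of $s_t$, and $Y$ the ports of $d_t$. Every port on the chosen path is charged load $l_t$. Retiring a port switches off its links. Each capacity is at least $\min_iE_i/(4Me_{\max})$, so (2) holds.

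The source and destination are joined by links that are still on exactly when there is an $X$–$Y$ path of live ports. Such a path uses at most two links at each port. A unit of load on $(i,q)$ therefore costs node $i$ at most $2^{q+2}e_{\min}$. Each port thus spends at most $E_i/M$, and the batteries are respected.

The ports at the ends of the links of an off-line route form a connected set that meets $X$ and $Y$. For each such port $(i,q)$, the route costs node $i$ at least $\beta2^qe_{\min}$ per unit length. The off-line load of a port is therefore at most $4M/\beta$ times its capacity. The proof in Appendix I applies with $4M/\beta$ in place of $\rho$. ■

## APPENDIX III: PROOF OF THEOREM 4

In (a) and (b), every link has energy 1 and every node has energy $B$.

*Part (a):* Offer $B$ messages from node 1 to node $n$. They must all be delivered, and they exhaust nodes $1,\dots,n-1$. Then offer $B$ messages from $i$ to $i+1$ for each $i<n$. The algorithm delivers $B$ messages in total, while the optimum delivers $(n-1)B$.

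*Part (b):* In phase $j=0,\dots,J$, divide the line into $2^j$ equal segments and offer $B$ messages from left to right across each. Let $z_j$ be the expected number delivered in phase $j$. Counting energy gives $\sum_j2^{-j}z_j\le B$. The sequence may stop after any phase, so ratio $r$ requires $\sum_{i\le j}z_i\ge2^jB/r$ for every $j$. Multiplying by $2^{-j}$ and summing gives $2B\ge(J+1)B/r$.

*Parts (c) and (d):* We first build a directed acyclic graph in which every large set of points contains a path that has no shortcut. Put

$$\ell=4h^3,\qquad D=2h\ell,\qquad p=\ell D^2,\qquad K=\ell p^2=O(h^{25}).$$

The $K$ *points* are the elements of $\{1,\dots,\ell\}\times\mathbb Z_p^2$. For each *direction* $a\in\{0,\dots,D-1\}$, the $p^2$ *lines*

$$\{(x,\ y+xa,\ z+xa^2):1\le x\le\ell\},\qquad y,z\in\mathbb Z_p,$$

partition the points. Each line is ordered by the first coordinate.

Each line assigns a label in $\{1,\dots,h\}$ to each of its points. It contributes an *arc* $v\to w$ whenever $v$ precedes $w$ on the line and the label of $w$ is one more than that of $v$. A *chain* is a sequence of $h$ points, in order on one line, with labels $1,\dots,h$.

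**Lemma 8:** *The labels can be chosen so that every set of at least $2K/h$ points contains a chain. Moreover, every directed path from the first point of a chain to its last point has exactly $h$ points.*

*Proof:* Choose all labels independently and uniformly, and fix a set $F$ of at least $2K/h$ points. In each direction, at least $p^2/h$ lines contain at least $\ell/h=4h^2$ points of $F$. Otherwise we would have $|F|<(p^2/h)\ell+p^2(\ell/h)=2K/h$.

On such a line, scan $4h^2$ points of $F$ in order, waiting for label 1, then label 2, and so on cyclically. The number of successes is binomial, with mean $4h$ and variance at most $4h$. By Chebyshev's inequality it is below $h$ with probability at most $4/(9h)<\frac12$. Different lines are independent, so $F$ contains no chain with probability at most $2^{-Dp^2/h}=2^{-2K}$. A union bound over at most $2^K$ sets proves the first statement.

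Now take a chain in direction $a$ and a directed path between its ends. Write the steps of the path as $m_i(1,a_i,a_i^2)$ with $m_i\ge1$, and let $m=\sum_im_i<\ell$. Modulo $p$, we have $\sum_im_ia_i\equiv ma$ and $\sum_im_ia_i^2\equiv ma^2$. Therefore

$$\sum_im_i(a_i-a)^2\equiv0\pmod p .$$

This sum lies in $[0,p)$, so every $a_i$ equals $a$. The path thus uses only arcs of the chain's own line, and each such arc raises the label by one. ■

For (c), create three nodes $v^-,v^+,v^*$ for each point $v$, with the following two-way links:

- a link of energy 1 between $v^-$ and $v^+$;
- a link of energy $h$ between $v^+$ and $v^*$;
- a link of energy $h$ between $v^+$ and $w^-$, for each arc $v\to w$.

Let $B'=hB$. Each node $v^-$ has energy $B'$, and every other node has energy $hB'$.

A *short* message goes from $v^-$ to $v^*$. A *long* message goes from $v^-$ to $w^*$, where $v$ and $w$ are the first and last points of a chain. Let $\varepsilon=1/(K^2+1)$ and draw $T=KB'/\varepsilon$ messages independently. Each is a uniformly random short message with probability $\varepsilon$, and a uniformly random long message otherwise. Every particular long message has probability at least $(1-\varepsilon)/K^2=\varepsilon$.

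The number of short messages at a given point has mean $B'$ and variance at most $B'$. The optimum can deliver up to $B'$ of them at every point. Hence

$$\mathbb E[L_{opt}]\ge K\left(B'-\tfrac12\sqrt{B'}\right)\ge\tfrac12KB'. \tag{11}$$

Call a delivery *costly* if the nodes of the form $u^-$ together spend at least $h$ on it, and *cheap* otherwise. There are at most $KB'/h$ costly deliveries.

In a cheap delivery, a node $u^-$ can transmit only to $u^+$. The route therefore moves between triples only along arcs, and $u^-$ transmits in every triple that it visits. By Lemma 8, a long message cannot be delivered cheaply. Since the arcs form an acyclic graph, a cheap delivery of a short message uses the hops $(v^-,v^+)$ and $(v^+,v^*)$.

Call $v$ *open* at a given step if both of these hops are enabled and affordable. In that case $v^+$ can transmit on every one of its links. The set of open points is fixed before the message is drawn, and there are two cases.

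1. At least $2K/h$ points are open. They contain a chain, and the long message of that chain must be delivered if it arrives. A costly delivery then has probability at least $\varepsilon$, and a cheap one has probability at most $\varepsilon$.
2. Fewer than $2K/h$ points are open. A cheap delivery then has probability at most $2\varepsilon/h$.

Summing over the steps, the expected number of cheap deliveries is at most $KB'/h+2\varepsilon T/h=3KB'/h$. Thus $\mathbb E[L]\le4KB'/h$. Together with (11), this proves (c).

For (d), keep only the one-way links $(v^-,v^+)$, $(v^+,v^*)$ and $(v^+,w^-)$, and give each of them energy 1. Then $\rho=1$ and the same argument applies. The ratio is at least $h/8$, which is $\Omega(n^{1/25})$ because $n=3K$. ■

## REFERENCES

[1] K. Kar, M. Kodialam, T. V. Lakshman, L. Tassiulas, "Routing for network capacity maximization in energy-constrained ad-hoc networks", *Proc. of Infocom*, 2003.

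[2] B. Awerbuch, Y. Azar, S. Plotkin, "Throughput-competitive on-line routing", *Proc. of FOCS*, 1993.

[3] Q. Li, J. Aslam, D. Rus, "Online power-aware routing in wireless ad-hoc networks", *Proc. of Mobicom*, 2001.

[4] B. Chen, K. Jamieson, H. Balakrishnan, R. Morris, "Span: An energy-efficient coordination algorithm for topology maintenance in ad hoc wireless networks", *Proc. of Mobicom*, 2001.

[5] H. Räcke, A. Rosén, "Distributed online call control on general networks", *Proc. of SODA*, 2005.

[6] M. Hajiaghayi, R. Kleinberg, T. Leighton, H. Räcke, "Oblivious routing on node-capacitated and directed graphs", *Proc. of SODA*, 2005.

[7] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor, "A general approach to online network optimization problems", *Proc. of SODA*, 2004.

[8] I. Dorkofikis, M. Probst Gutenberg, "Tight low-diameter decompositions and tree embeddings in partially dynamic graphs", arXiv:2612.26914, 2026.

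[9] N. Garg, V. V. Vazirani, M. Yannakakis, "Approximate max-flow min-(multi)cut theorems and their applications", *SIAM Journal on Computing*, 25(2), 1996.

[10] P. D. Seymour, "Packing directed circuits fractionally", *Combinatorica*, 15(2), 1995.

[11] G. Even, J. Naor, S. Rao, B. Schieber, "Divide-and-conquer approximation algorithms via spreading metrics", *Journal of the ACM*, 47(4), 2000.

[12] R. Carr, S. Vempala, "Randomized metarounding", *Proc. of STOC*, 2000.

[13] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks", *Proc. of STOC*, 2008.

[14] J. Chuzhoy, S. Khanna, "Polynomial flow-cut gaps and hardness of directed cut problems", *Journal of the ACM*, 56(2), 2009.

[15] W. Hesse, "Directed graphs requiring large numbers of shortcuts", *Proc. of SODA*, 2003.

[16] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
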